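# Publishing Any Analysis of Gaussian Data at the Optimal Privacy Cost, with Application to Graph Structure Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data publisher would like to release what an analyst would have obtained from the raw records, while keeping those records private. We show that for Gaussian data this is always possible, at an additive cost. Take any procedure that reads $n$ records and returns $H$ bits. There is a purely $\varepsilon$-differentially private mechanism with nearly the same output distribution that uses $n+\tilde O\big(\min\{H/\varepsilon^2,\,(H+\sqrt{nH})/\varepsilon\}\big)$ records. Nothing is assumed about the procedure, the dimension or the covariance, and the bound is optimal up to logarithmic factors. We then determine the cost of publishing the graph of a Gaussian graphical model with $p$ nodes, degree $d\le\sqrt p$ and edge strength $\kappa\in[p^{-1/2},1/2]$, with no condition-number assumption. If $n_0$ records are needed without privacy, then $\tilde\Theta\big(n_0+\sqrt{p\min\{d,\kappa^{-2}\}\log p}/\mu\big)$ are needed under $\mu$-Gaussian differential privacy. The results concern sample size; the mechanisms are not computationally efficient.

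## 1 Introduction

Graphs of conditional dependence are learned from meter readings, medical measurements and other records that cannot be made public. The party holding the records is often not the party that wants the graph. Guo et al. [1] propose that the holder add Gaussian noise to the data matrix, and that the user run a bias-corrected graphical lasso. Their aim is a release that satisfies Gaussian differential privacy (GDP) and leaves the user's analysis intact.

This aim raises two questions. Can a private release reproduce the result of an analysis at all? And how many records does private graph recovery require?

Input noise is expensive when whole records are protected. Even for records in $[-1,1]^p$, $\mu$-GDP requires noise of standard deviation $\sigma=2\sqrt p/\mu$. A single edge of strength $\kappa$ then contributes Kullback–Leibler divergence $O(\kappa^2/\sigma^4)$ per record, so detecting it takes $\Omega(p^2/(\kappa^2\mu^4))$ records. The standard general alternative is subsample-and-aggregate [4], which multiplies the non-private sample size by the cost of privacy.

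We show that the two costs can be added instead. We make three contributions.

1. **Every analysis can be published.** Any procedure with an $H$-bit output on Gaussian data can be simulated under pure differential privacy (DP) with $\tilde O(H/\varepsilon^2)$ *extra* records (Theorem 1). The procedure may be discontinuous, non-robust, or have a widely spread output. The full bound is optimal in $n$, $H$ and $\varepsilon$ up to logarithmic factors (Proposition 1).
2. **Exact recovery is cheaper still.** When there is one correct answer, the dependence on $H$ drops to $\sqrt H$ under GDP and disappears under approximate DP (Theorem 3).
3. **The trade-off for graphs is determined.** We give matching upper and lower bounds for graph recovery (Theorem 4).

**Table 1.** Records for graph recovery under $\mu$-GDP. Here $n_0$ is the non-private sample complexity and $h=p\min\{d,\kappa^{-2}\}\log p$.

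| Approach | Records |
|---|---|
| Noise on the records | $\Omega(p^2/(\kappa^2\mu^4))$ |
| Subsample-and-aggregate | $O(n_0\sqrt h/\mu)$ |
| **This paper** | $(n_0+\sqrt h/\mu)\,\mathrm{polylog}(n_0)$ |
| Any mechanism | $\Omega(n_0+\sqrt h/\mu)$ |

## 2 Related Work

**General-purpose private mechanisms.** Subsample-and-aggregate [4, 5] needs the outputs on separate batches to agree approximately. The robustness-to-privacy transformations [6, 7] give optimal rates for several Gaussian problems, but start from a robust estimator designed for each problem. Black-box wrappers [8] handle real-valued functions, with error governed by the function's sensitivity to deletions. Tight rates for particular Gaussian tests have been obtained by tailored arguments [9]. Private Gaussian sampling [10, 11] releases whole synthetic records, at a cost that grows with the dimension. We know of no earlier additive guarantee for arbitrary procedures.

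**Privacy for graphical models.** Perturbation methods for bounded data appear in [1, 12, 13]. For discrete Markov random fields, Zhang et al. [14] show that structure learning needs only logarithmically many records under approximate DP, and polynomially many under pure or concentrated DP. Without privacy, Misra, Vuffray and Lokhov [15] prove $n_0=O(d\kappa^{-2}\log p)$ for Gaussian models of any condition number.

**Techniques we build on.** Random rotations and projections of records have been used for disclosure control [16, 17]. Our last step is a Lipschitz extension in the style of [18]. The closest precursor of Theorem 2 is the theorem of Klartag and Regev [19] that a random equator samples large subsets of the sphere. Step 1 of its proof resembles the entropy inequality of [20]. Our lower bounds adapt standard packing and coupling arguments [21, 22, 23].

## 3 Preliminaries

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. We write $\Phi$ for the standard normal distribution function and $\log_+=\max\{\log,0\}$. An *$n$-frame* in $\mathbb R^m$ is an $n\times m$ matrix with orthonormal rows. Random frames and subspaces are uniform unless stated otherwise.

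### 3.1 Sparse Graph Estimation

The graph of $\mathcal N(0,\Theta^{-1})$ joins $i\ne j$ when $\Theta_{ij}\neq0$. Let $\mathcal P(p,d,\kappa)$ be the set of such models on $p$ nodes with maximum degree at most $d$ and
$$|\Theta_{ij}|\ge\kappa\sqrt{\Theta_{ii}\Theta_{jj}}\quad\text{on every edge.}$$
The spectrum of $\Theta\succ0$ is unrestricted. Let $n_0$ be the least sample size at which some estimator finds the graph with probability at least $2/3$ for every model in this class.

### 3.2 Privacy Definitions

Two datasets are *neighbors* if they differ in one row. A mechanism $\mathcal M$ is *$(\varepsilon,\delta)$-DP* [2] if, for all neighbors $X,X'$ and all events $E$,
$$\Pr[\mathcal M(X')\in E]\le e^\varepsilon\Pr[\mathcal M(X)\in E]+\delta .$$
The case $\delta=0$ is called *$\varepsilon$-DP*. The mechanism is *$\mu$-GDP* [3] if
$$\Phi^{-1}\big(\Pr[\mathcal M(X')\in E]\big)\le\Phi^{-1}\big(\Pr[\mathcal M(X)\in E]\big)+\mu .$$
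This is equivalent to the definition by trade-off functions.

### 3.3 Cited Results

**Fact 1** ([24, Theorem 1]). Let $y_1,\dots,y_q\in\mathbb R^m$ be jointly Gaussian, each standard, with joint covariance at most $\lambda I$. If $E$ has standard Gaussian measure $a$, then $\Pr[y_1,\dots,y_q\in E]\le a^{q/\lambda}$.

**Fact 2** ([25]). Running an $\varepsilon$-DP mechanism on $m$ of $N$ records, sampled without replacement, is $\log\big(1+\frac mN(e^\varepsilon-1)\big)$-DP.

**Fact 3** ([26]). The edges of any graph of maximum degree at most $d$, where $d\ge1$, can be signed so that the signed adjacency matrix has largest eigenvalue less than $2\sqrt d$.

## 4 Threat Model and Privacy Assumptions

A user specifies an analysis. A trusted publisher holds the records and makes one release. The adversary knows the mechanism and all records but one, and has unlimited computing power.

Privacy holds for **every** dataset, with no bound on the entries. The Gaussian model is used only for accuracy. We take the mean to be zero. For graph recovery this costs at most a factor of two, since each pair of records $x,x'$ can be replaced by $(x-x')/\sqrt2$.

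## 5 Methodology

### 5.1 A Privatization Mechanism for Any Analysis

**Theorem 1.** *Let $\mathcal A$ be any randomized procedure that maps $n$ records in $\mathbb R^p$ to a finite set $\mathcal Y$. For $\varepsilon\in(0,1]$ and $\alpha\in(0,1/2]$, put*
$$H=\log\frac{2|\mathcal Y|}{\alpha},\qquad B=H\log^6\frac{n+H}{\alpha}.$$
*Suppose that*
$$N\ \ge\ n+C\min\Big\{\frac B{\varepsilon^2},\ \frac{B+\sqrt{nB}}{\varepsilon}\Big\}.$$
*Then there is an $\varepsilon$-DP mechanism $\mathcal M$ on $N$ records with the following property. For every $\Sigma\succeq0$, the law of $\mathcal M$ on $N$ independent $\mathcal N(0,\Sigma)$ records is within total variation distance $\alpha$ of the law of $\mathcal A$ on $n$ such records.*

The proof is in Appendix A.1.

For example, let $\mathcal A$ be the graphical lasso with any tuning rule, reporting at most $s$ edges. For constant $\varepsilon$ and $\alpha$, its edge set can be published using $\tilde O(s\log p)$ extra records. Every guarantee that the non-private edge set satisfies is retained, with failure probability increased by at most $\alpha$. Likewise, any hypothesis test about a Gaussian covariance can be made private with $\mathrm{polylog}(n)/\varepsilon^2$ extra records.

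The mechanism is Algorithm 1, run on a random subsample when $n<B/\varepsilon^2$.

> **Algorithm 1: Private release of $\mathcal A$**
>
> **Input:** a matrix $X$ with $m=n+M$ rows, and a parameter $\eta>0$.
>
> 1. Let $\mathcal A'$ return a uniform element of $\mathcal Y$ with probability $\alpha/2$, and run $\mathcal A$ otherwise.
> 2. For $J\subseteq[m]$ with $|J|\le M/2$, let $X_{-J}$ be $X$ without the rows in $J$. Set $f_y(X_{-J})=\Pr[\mathcal A'(UX_{-J})=y]$, where $U$ is a random $n$-frame in $\mathbb R^{m-|J|}$.
> 3. Set $f^-_y(X)=\min_{|J|\le M/2}e^{\eta|J|}f_y(X_{-J})$.
> 4. Set $w_y(X)=\sup_{X'}e^{-2\eta\,\mathrm{dist}(X,X')}f_y^-(X')$, where $\mathrm{dist}$ counts differing rows.
>
> **Output:** $y$ with probability proportional to $w_y(X)$.

### 5.2 Stability under Deletion of Records

Step 4 makes the algorithm private. For accuracy, no set of deletions may change $\log f_y$ by much more than $\eta$ per deleted row.

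Deleting the rows in $J$ amounts to requiring that $U$ vanish on a coordinate subspace. The law of a Gaussian data matrix is invariant under rotations of its rows, so that subspace behaves like a random one. Accuracy therefore reduces to the following statement, in which the data no longer appear.

For a function $\beta$ on $n$-frames in $\mathbb R^m$ and a subspace $V$ of dimension at most $m-n$, let $Z(V)$ be the average of $\beta$ over the frames whose rows are orthogonal to $V$. Thus $Z(0)$ is the overall average.

**Theorem 2.** *There are constants $C_*$ and $c_*\in(0,1]$ such that the following holds. Let $H\ge1$, $M\ge C_*H$ and $m=n+M$, and let $\beta$ be measurable with values in $[e^{-H},1]$. If $V$ is a random subspace of dimension $j\le M/2$, then*
$$\mathbb E\exp\Big(\tau\Big|\log\frac{Z(V)}{Z(0)}\Big|\Big)\le2^j,\qquad\text{where }\ \tau=\frac{c_*\sqrt{M/H}}{\log^2M}.$$

The proof is in Appendix A.2. No smoothness of $\beta$ is assumed.

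### 5.3 Exact Recovery under Gaussian and Approximate DP

**Theorem 3.** *Consider any family of centered Gaussians, each labeled by an element of a finite set $\mathcal Y$. Suppose that some procedure finds the label from $n$ records with probability at least $2/3$. Put $\Lambda=C\log^7(3n)$, and let $\mu,\varepsilon\in(0,1]$ and $\delta\in[0,1)$. Then the label can be published with success probability at least $0.9$:*

*(a) under $\mu$-GDP, if $N\ge\Lambda\big(n+\sqrt{n+\log|\mathcal Y|}\,/\mu\big)$;*

*(b) under $(\varepsilon,\delta)$-DP, if $N\ge\Lambda\big(n+(D+\sqrt{nD})/\varepsilon\big)$, where $D=\min\{\log(e|\mathcal Y|),\log(e/\delta)\}$.*

The proof is in Appendix A.3.

## 6 Privacy–Utility Trade-off

Define $N_\mu$, $N_\varepsilon$ and $N_{\varepsilon,\delta}$ in the same way as $n_0$, but for $\mu$-GDP, $\varepsilon$-DP and $(\varepsilon,\delta)$-DP mechanisms.

**Theorem 4.** *Let $p\ge C$, $1\le d\le\sqrt p$, $p^{-1/2}\le\kappa\le1/2$, $\mu,\varepsilon\in(0,1]$ and $\delta\in[0,1)$. Put*
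$$h=p\min\{d,\kappa^{-2}\}\log p,\qquad D=\min\{h,\log(e/\delta)\},\qquad\Lambda=C\log^7(3n_0).$$
*Then*
$$c\Big(n_0+\frac{\sqrt h}\mu\Big)\le N_\mu\le\Lambda\Big(n_0+\frac{\sqrt h}\mu\Big),$$
$$c\Big(n_0+\frac h\varepsilon\Big)\le N_\varepsilon\le\Lambda\Big(n_0+\frac h\varepsilon\Big),$$
$$c\,(n_0+D)\le N_{\varepsilon,\delta}\le\Lambda\Big(n_0+\frac{D+\sqrt{n_0D}}{\varepsilon}\Big).$$

The proof is in Appendix A.4.

The first two pairs of bounds match up to $\Lambda$ at all these privacy levels, and the third does so for constant $\varepsilon$. For fixed $d$ and $\kappa$, the factor $\Lambda$ is a power of $\log\log p$. The privacy term under GDP never exceeds $\sqrt{pd\log p}/\mu$. Throughout this range of $\kappa$, it does not acquire the factor $1/\kappa$ needed to push additive noise below the edge strength.

The general bound of Theorem 1 is also tight.

**Proposition 1.** *For all $n,k\ge C$ there is a procedure on $n$ Gaussian records, with at most $2^k$ outputs, such that every $\varepsilon$-DP mechanism reproducing its law within distance $1/10$ needs $N\ge c\big(n+(k+\sqrt{nk})/\varepsilon\big)$ records. For non-Gaussian data, $c\,nk/\varepsilon$ records can be necessary.*

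The proof is in Appendix A.5. The second statement shows that additivity depends on the Gaussian model.

## 7 Conclusion

For Gaussian data, the cost of privately publishing an analysis is controlled by its non-private sample size and the length of its output. This principle determines the sample complexity of private graph recovery up to logarithmic factors, with no condition-number assumption.

The results have two limits. Algorithm 1 takes a supremum over all datasets, so it establishes existence and is not a practical method. The analysis must also be specified before the release. It remains open which analyses can be published at this cost in polynomial time.

## Appendix A: Math Proofs

### A.1 Proof of Theorem 1

We use Theorem 2, which is proved independently in A.2. Let $M\ge C_*H$, take $\tau$ from Theorem 2, and run Algorithm 1 with
$$\eta=\tau^{-1}\log(16m/\alpha).$$
We choose $M$ at the end so that $4\eta\le1$, which gives $\tau\ge1$. Note also that $\eta M\ge\sqrt{HM}\ge H$. All values $f_y$ lie in $[e^{-H},1]$, and they sum to one over $y$.

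**Privacy.** By the triangle inequality, $w_y(X)\le e^{2\eta}w_y(X')$ for neighbors $X,X'$. Hence the algorithm is $4\eta$-DP. The sets $\{w_y>t\}$ are projections of Borel sets, so $w_y$ is universally measurable and the output law is well defined.

**Bounding the weights.** Put $f_y^+(X)=\max_{|J|\le M/2}e^{-\eta|J|}f_y(X_{-J})$. Suppose that $X$ and $X'$ differ exactly on $J$. If $|J|\le M/2$, then
$$f_y^-(X')\le e^{\eta|J|}f_y(X_{-J})\le e^{2\eta|J|}f^+_y(X).$$
If $|J|>M/2$, then $f_y^-(X')\le1\le e^Hf_y^+(X)\le e^{2\eta|J|}f_y^+(X)$.

So both $w_y(X)$ and $f_y(X)$ lie in $[f_y^-(X),f_y^+(X)]$. Put
$$\Delta(X)=\sum_y\big(f^+_y(X)-f_y^-(X)\big).$$
Then $\|w-f\|_1\le\Delta$, and normalizing $w$ moves it by at most $\Delta$ in $\ell_1$. The output law on $X$ is therefore within total variation distance $\Delta(X)$ of $f(X)$.

**Accuracy.** Let $X$ have independent $\mathcal N(0,\Sigma)$ rows. For every frame $U$, the matrix $UX$ has $n$ independent rows with this law. Thus $\mathbb Ef(X)$ is the law of $\mathcal A'$, which is within $\alpha/2$ of the law of $\mathcal A$. It remains to show that $\mathbb E\Delta(X)\le\alpha/2$.

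Let $O$ be a random orthogonal $m\times m$ matrix. Since $OX$ has the law of $X$, it suffices to bound $\mathbb E_O\Delta(OX)$ for each fixed $X$. Fix $y$ and set $\beta(U)=\Pr[\mathcal A'(UX)=y]$. Then
$$f_y(OX)=Z(0)=f_y(X),\qquad f_y\big((OX)_{-J}\big)=Z(V_J),$$
where $V_J=\mathrm{span}\{O^\top e_i:i\in J\}$ is a random subspace of dimension $|J|$.

Write $L_J=\log(Z(V_J)/Z(0))$. Since $\tau\ge1$, both $(e^x-1)_+$ and $\mathbf 1\{x>0\}$ are at most $e^{\tau x}$. Apply the first bound to $f_y^+/f_y-1$ and the second to $1-f_y^-/f_y$. This gives
$$\frac{f_y^+(OX)-f_y^-(OX)}{f_y(X)}\le2\sum_{1\le|J|\le M/2}e^{\tau(|L_J|-\eta|J|)}.$$
By Theorem 2, the expectation of the right side is at most
$$2\sum_{j\ge1}(2me^{-\tau\eta})^j=2\sum_{j\ge1}(\alpha/8)^j\le\alpha/2.$$
Multiplying by $f_y(X)$ and summing over $y$ proves the claim.

**Choice of $M$.** Let $C_0$ be a large constant. Take $M=\lceil C_0B/\varepsilon^2\rceil$ if $n\ge B/\varepsilon^2$, and $M=\lceil C_0(n+B)\rceil$ otherwise. In both cases $\log(16m/\alpha)\le C\log C_0\cdot\log\frac{n+H}\alpha$. Therefore
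$$4\eta\le C(\log C_0)^3\sqrt{B/M}.$$

In the first case $4\eta\le\varepsilon$, so $n+M$ records suffice. Here $B/\varepsilon^2\le\sqrt{nB}/\varepsilon$, so this is the stated bound.

In the second case $4\eta\le1$. Run the algorithm on $m$ random records out of $N$. By Fact 2, the privacy parameter is at most
$$8\eta m/N\le C\sqrt{BM}/N\le C(B+\sqrt{nB})/N .$$
Since $n\le\sqrt{nB}/\varepsilon$, taking $N\ge C(B+\sqrt{nB})/\varepsilon$ gives both $N\ge m$ and $\varepsilon$-DP. Finally, $(B+\sqrt{nB})/\varepsilon\le2B/\varepsilon^2$ in this case. ∎

### A.2 Proof of Theorem 2

Let $\omega$ be the uniform probability measure on the unit sphere of $\mathbb R^m$. For a subspace $W$, let $\omega_W$ be the uniform probability measure on its unit sphere. We extend sets and functions on the sphere to $\mathbb R^m\setminus\{0\}$ by scale invariance.

We realize a random $M$-dimensional subspace $W$ as the row span of an $M\times m$ standard Gaussian matrix $\Gamma$, with rows $g_1,\dots,g_M$. Given $W$, the law of $\Gamma$ is invariant under rotations of $W$. Hence, for each fixed unit vector $u\in\mathbb R^M$ and each bounded $\psi$,
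$$\omega_W(\psi)=\mathbb E\big[\psi(\Gamma^\top u)\mid W\big].\tag{1}$$

The first lemma bounds how much of a set a random subspace can contain.

**Lemma 1.** *If $\omega(\Omega)=e^{-s}$ and $W$ is a random subspace of dimension $M\ge1$, then for every integer $q\ge1$,*
$$\big(\mathbb E\,\omega_W(\Omega)^q\big)^{1/q}\le\exp\big(-s+Cs\sqrt{q/M}+Cqs^2/M\big).$$

*Proof.* Let $Q$ be a $q\times M$ matrix with independent uniform unit rows $u_1,\dots,u_q$. By (1), Jensen's inequality and Fact 1,
$$\mathbb E\,\omega_W(\Omega)^q\le\Pr[\Gamma^\top u_i\in\Omega\text{ for all }i]\le\mathbb E\,e^{-qs/\|Q\|^2}\le e^{-qs}\,\mathbb E\,e^{2qs(\|Q\|-1)}.$$
Here $\|\cdot\|$ is the operator norm, and the last step uses $x^{-2}\ge1-2(x-1)$.

Obtain $Q$ by normalizing the rows of a standard Gaussian matrix $\Xi$. Then $\mathbb E[\Xi\mid Q]=a_MQ$, where $a_M\ge M/\sqrt{M+1}$ is the mean length of a row. Jensen's inequality, Gaussian concentration and the bound $\mathbb E\|\Xi\|\le\sqrt M+\sqrt q$ give, for $t\ge0$,
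$$\mathbb E\,e^{t\|Q\|}\le\mathbb E\,e^{t\|\Xi\|/a_M}\le\exp\big(t+Ct\sqrt{q/M}+Ct^2/M\big).$$
Take $t=2qs$. ∎

The second lemma is a crude lower bound. Its value is that the failure probability is exponentially small in $M$, even for very small sets.

**Lemma 2.** *If $\omega(\Omega)=e^{-s}$ with $s\ge1$, and $W$ is a random subspace of dimension $M\ge Cs$, then*
$$\Pr\big[\omega_W(\Omega)<\tfrac12M^{-7s}\big]\le2e^{-cM}.$$

*Proof.* Let $\gamma$ be the standard Gaussian measure on $\mathbb R^m$. We enlarge the target set step by step.

Suppose that $\gamma(E)=a=e^{-t}$ with $t>2$. For a vector $g$, put
$$E^g=\{z:\sqrt{1-1/t}\,z+g/\sqrt t\in E\}.$$
For independent standard Gaussians $g,g'$, let $E'=E^g\cup E^{g'}$. We have $\mathbb E\gamma(E^g)=a$. Fact 1 with $q=2$, for correlations $1-1/t$ and $1/t$ respectively, gives
$$\mathbb E\,\gamma(E^g\cap E^{g'})\le a^{2/(2-1/t)}\le e^{-1/2}a,\qquad\mathbb E\,\gamma(E^g)^2\le a^{2/(1+1/t)}\le e^2a^2 .$$
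Thus $\mathbb E\gamma(E')\ge1.39a$ and $\mathbb E\gamma(E')^2\le4e^2a^2$. By the Paley–Zygmund inequality, $\gamma(E')\ge1.2a$ with probability at least $c$.

Start from $E=\Omega$ and read the rows of $\Gamma$ in pairs $(g,g')$.

- While $\gamma(E)<e^{-2}$, a pair *succeeds* if $\gamma(E')\ge1.2\gamma(E)$. We then replace $E$ by the intersection of $E'$ with a centered ball, chosen so that the new measure is exactly $1.2\gamma(E)$. After a failure we keep $E$.
- Once $\gamma(E)\ge e^{-2}$, a pair succeeds if $g\in E$, and the process stops.

The process stops after a deterministic number $\ell\le7s$ of successes. Each of the $\lfloor M/2\rfloor$ trials succeeds with conditional probability at least $c$. By a Chernoff bound, the process stops with probability at least $1-e^{-cM}$.

When it stops, unwinding the definitions gives distinct indices $i_1,\dots,i_\ell$ with $\sum_kb_kg_{i_k}\in\Omega$. The weights $b_k$ are deterministic, because the successive values of $t$ are, and $\sum_kb_k^2=1$. So there is a fixed set of at most $M^{7s}$ unit vectors $u$, one of which has $\Gamma^\top u\in\Omega$ whenever the process stops.

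Summing (1) over this set gives $\omega_W(\Omega)\ge M^{-7s}\Pr[\text{stop}\mid W]$. By Markov's inequality, the last factor is below $1/2$ with probability at most $2e^{-cM}$. ∎

**Proof of the theorem.** Put $\rho=\sqrt{H/M}$, which is small because $C_*$ is large. Let $U$ be a random frame. Then $W=\ker U$ is a random subspace of dimension $M$. Let $\mathbb E_\beta$ denote expectation over $U$ with density $\beta/Z(0)$. This density is at most $e^H$.

For a uniform unit vector $v$, put
$$r(v)=Z(\mathrm{span}\,v)/Z(0).$$
Then $\mathbb Er=1$ and $|\log r|\le H$. There is only one rotation-invariant law on pairs $(U,v)$ with $Uv=0$. Sampling the pair in either order gives
$$\mathbb E[r\psi]=\mathbb E_\beta\,\omega_W(\psi).\tag{2}$$

We will show that $\log r$ has exponential tails at scale $\rho\log^2M$. We repeatedly use the fact that an event of probability at least $e^{-s}$ contains a set $\Omega$ with $\omega(\Omega)=e^{-s}$.

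**Step 1: entropy.** Let $F=M\omega_W(\log r)$. By (1), $F=\mathbb E[\sum_i\log r(g_i)\mid W]$, so $\mathbb Ee^F\le(\mathbb Er)^M=1$. By (2) and Jensen's inequality,
$$M\,\mathbb E[r\log r]=\mathbb E_\beta F\le\log\mathbb E_\beta e^F\le H.$$
Hence $\mathbb E[r\log r]\le\rho^2$.

**Step 2: upper tail and variance.** We claim that
$$\Pr[\log r>C_1\rho s]\le e^{-s}\qquad\text{for }s\ge1/\rho.\tag{3}$$
For $s>\rho M$ this is trivial, because then $\rho s>H$. Otherwise let $\Omega\subseteq\{\log r>x\}$ have measure $e^{-s}$, and put $q=\lceil\rho M/s\rceil\le2\rho M/s$. By (2),
$$e^{x-s}\le\mathbb E_\beta\,\omega_W(\Omega)\le e^{H/q}\big(\mathbb E\,\omega_W(\Omega)^q\big)^{1/q}.$$
Lemma 1 gives $x\le\rho s+C\sqrt{\rho s}+C\rho s$. Since $\rho s\ge1$, this proves (3).

Integrating (3) gives $\mathbb E[r^2;\,r>e^{C_1}]\le Ce^{-1/\rho}\le C\rho^2$. For $r\le e^{C_1}$ we have $(r-1)^2\le C(r\log r-r+1)$. Together with Step 1, these yield
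$$\mathbb E(r-1)^2\le C\rho^2.\tag{4}$$

**Step 3: a negative moment.** For $K=C\log M$ with $C$ large, we claim that
$$\Pr[\log r<-Ks]\le e^{-s}\qquad\text{for }s\ge1.\tag{5}$$
This is trivial for $s\ge H$. Otherwise Lemma 2 applies. If some $\Omega\subseteq\{\log r<-Ks\}$ had measure $e^{-s}$, then (2) would give
$$e^{-Ks}\ge\mathbb E_\beta\,\omega_W(\Omega)\ge\tfrac12M^{-7s}\big(1-2e^{H-cM}\big)\ge\tfrac14M^{-7s}.$$
This is false for large $C$, which proves (5).

Put $s_0=2\log M$ and let $0<\theta\le1/(Ks_0)$. On the event $\log r\ge-Ks_0$ we have $r^{-\theta}\le e$. On this event,
$$r^{-\theta}\le1-\theta(r-1)+C(r-1)^2 ,$$
by Taylor's theorem when $r\ge1/2$ and directly when $r<1/2$. The right side is nonnegative for every $r$. By (5), the complementary event contributes at most $Ce^{-s_0}\le C\rho^2$ to $\mathbb Er^{-\theta}$. Using (4), we obtain
$$\mathbb E\,r^{-\theta}\le1+C\rho^2.\tag{6}$$
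From now on fix $\theta=1/(Ks_0)=c/\log^2M$.

**Step 4: several directions.** Build a random subspace $V$ of dimension $\ell\le M/2$ by adding random orthogonal directions one at a time. This gives $0=V_0\subset\dots\subset V_\ell=V$.

Given $V_i$, the ratio $Z(V_{i+1})/Z(V_i)$ is the variable $r$ for the restriction of $\beta$ to frames in $V_i^\perp$. This restriction still takes values in $[e^{-H},1]$, and $M$ is replaced by $M-i\ge M/2$. Multiplying the conditional bounds (4) and (6), we find that $R=Z(V)/Z(0)$ satisfies
$$\mathbb ER=1,\qquad\mathbb ER^2\le e^{C\ell\rho^2},\qquad\mathbb ER^{-\theta}\le e^{C\ell\rho^2}.\tag{7}$$

**Step 5: sharp tails for one direction.** Draw $v$ uniformly from the unit sphere of $V$. By invariance under rotations fixing $v$, we have $\mathbb E[R\mid v]=r(v)$. Let $\omega(\Omega)=e^{-s}$ and $S=e^s\omega_V(\Omega)$. Then
$$\mathbb E[r\mid\Omega]=\mathbb E[RS],\qquad\mathbb ES=1,\qquad\mathbb ES^2\le\exp\big(Cs/\sqrt\ell+Cs^2/\ell\big),\tag{8}$$
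where the last bound is Lemma 1 with $q=2$. We choose $\ell$ according to $s$.

*Small deviations.* Let $1\le s\le1/(2\rho)$ and take $\ell=\lceil s^2\rceil$. Then $\ell\rho^2\le1/2$, and so $\ell\le M/2$. By (7), (8) and Cauchy–Schwarz,
$$\big|\mathbb E[r\mid\Omega]-1\big|=\big|\mathbb E[(R-1)S]\big|\le C\sqrt\ell\,\rho\le C\rho s.$$
This holds for every $\Omega$ of measure $e^{-s}$, so $\Pr[|r-1|>C\rho s]\le2e^{-s}$. Consequently, for a small constant $c_1$,
$$\Pr[|\log r|>C\rho s]\le2e^{-s}\qquad\text{for }1\le s\le c_1/\rho.\tag{9}$$

*Large deviations.* Let $1/\rho\le s\le\rho M/4$ and take $\ell=\lceil s/\rho\rceil\le M/2$. By (7) and (8),
$$\mathbb ES^2\le e^{C\rho s},\qquad\Pr[R\le e^{-x}]\le e^{-\theta x+C\rho s}.$$
Take $x=C'\rho s/\theta$ with $C'$ large. Cauchy–Schwarz gives $\mathbb E[S;\,R\le e^{-x}]\le1/2$. Hence $\mathbb E[r\mid\Omega]\ge e^{-x}/2$ for every $\Omega$ of measure $e^{-s}$. It follows that
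$$\Pr[\log r<-C\rho s\log^2M]\le e^{-s}.\tag{10}$$
For $s>\rho M/4$, (10) is trivial because $\log r\ge-H=-\rho^2M$.

**Step 6: conclusion.** Combine (3), (9) and (10). For $c_1/\rho<s<1/\rho$, use the bounds at $1/\rho$. We obtain
$$\Pr\big[|\log r|>C\rho s\log^2M\big]\le2e^{-s}\qquad\text{for all }s\ge1.$$
Therefore $\mathbb Ee^{\tau|\log r|}\le2$ when $c_*$ is small. After decreasing $c_*$, the same bound holds conditionally for each ratio $Z(V_{i+1})/Z(V_i)$ of Step 4. Multiplying $j$ such bounds proves the theorem. ∎

### A.3 Proof of Theorem 3

The plan is to apply Theorem 1 to short hashes of the label, and to combine the results into a score of low sensitivity.

**Hashed labels.** Put $\alpha=1/(2000(n+1))$. By plurality vote, some procedure $\mathcal A$ on $n_1\le Cn\log(3n)$ records errs with probability at most $\alpha$.

Let $\Lambda_0=C\log^7(3n)$ with $C$ large, and assume $N\ge3\Lambda_0n$. For each integer $4\le k\le n+4$ and each map $\varphi:\mathcal Y\to\{0,1\}^k$, apply Theorem 1 to $\varphi\circ\mathcal A$. In that theorem, $B+\sqrt{n_1B}\le C\sqrt{nk}\log^7(3n)$. We therefore obtain an $\varepsilon_k$-DP mechanism $\mathcal M_{k,\varphi}$ on $N$ records, with
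$$\varepsilon_k=\Lambda_0\sqrt{nk}/N\le1.$$

For a uniformly random $\varphi$, put $\pi_{k,y}(X)=\Pr[\mathcal M_{k,\varphi}(X)=\varphi(y)]$. Among any $t$ labels, the number that share a given hash value is at most one plus the number of colliding pairs. So for distinct labels $y_1,\dots,y_t$ and every $X$,
$$\sum_{i=1}^t\pi_{k,y_i}(X)\le1+\binom t22^{-k}.\tag{11}$$

**The score.** For an integer $4\le K\le n+4$, define
$$z_y(X)=\max_{4\le k\le K}\ \min\Big\{\sqrt k,\ \frac8{\sqrt k}\log_+\frac{0.9}{\pi_{k,y}(X)}\Big\}\in[0,\sqrt K].$$
It has four properties.

1. *It changes by at most $\lambda=8\Lambda_0\sqrt n/N$ between neighbors.* This holds because $\log\pi_{k,y}$ changes by at most $\varepsilon_k$.
2. *The true label has score $0$ with probability at least $0.99$.* For that label, $\mathbb E[1-\pi_{k,y}]\le2\alpha$. Apply Markov's inequality and a union bound over $k$.
3. *At most one label has score below $1/5$.* Such a label has $\pi_{4,y}>0.85$, and two of them would violate (11).
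4. *For $4\le k\le K$, at most $2^k$ labels have score below $\sqrt k$.* Such a label has $\pi_{k,y}>0.9e^{-k/8}$. For $\lceil2^{k/2}\rceil$ of them, the left side of (11) would exceed $2$, while the right side is at most $2$.

In both parts below we choose weights $w_y(X)$ whose sum is at most $1.01$. We output $y$ with probability $0.95\,w_y(X)$, and a failure symbol $\bot$ otherwise. Call this law $P_X$. Then $P_X(\bot)\ge0.04$. A label of score $0$ will have weight at least $0.99$, so property 2 gives success probability at least $0.9$. Let $A_0$ be a large constant.

**Part (a).** Take $K=n+4$, $A=A_0\big(1+\sqrt{\log|\mathcal Y|/n}\big)$ and $w_y=e^{-A^2z_y^2}$. By properties 3 and 4,
$$\sum_ye^{-A^2z_y^2/2}\le1+16e^{-A^2/50}+\sum_{k\ge5}2^ke^{-A^2(k-1)/2}+|\mathcal Y|e^{-A^2K/2}\le1.01.\tag{12}$$
Put $\nu=A\lambda$. The assumption on $N$ gives $\nu\le c\mu$, with $c$ as small as we wish.

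Let $X,X'$ be neighbors and let $\emptyset\ne E\subseteq\mathcal Y$. Put $u=P_X(E)$ and $u'=P_{X'}(E)$, and suppose that $u\le u'$. Draw $y$ from $P_X$ conditioned on $E$, and let $T=Az_y(X)$. Property 1 gives $u'/u\le\mathbb Ee^{2\nu T}$, and (12) gives $\mathbb Ee^{T^2/2}\le1/u$.

For $b\in(0,1]$ we have $2\nu T\le bT^2/2+2\nu^2/b$. By Jensen's inequality,
$$\log(u'/u)\le b\log(1/u)+2\nu^2/b.$$
Put $\xi(u)=\sqrt{\log(e/u)}$ and take $b=\nu/\xi(u)$. Then $\xi(u)^2-\xi(u')^2\le3\nu\xi(u)$, and so $|\xi(u)-\xi(u')|\le3\nu$.

The ratio $|(\Phi^{-1})'(u)/\xi'(u)|$ is continuous on $(0,0.96]$ and tends to $\sqrt2$ as $u\to0$. It is therefore bounded, and
$$|\Phi^{-1}(u')-\Phi^{-1}(u)|\le C\nu\le\mu.$$
Events containing $\bot$ follow by taking complements. This proves $\mu$-GDP.

**Part (b).** Take $K=\min\{n,\lceil D\rceil\}+4\le6D$ and $A=A_0D/\sqrt K\ge A_0\sqrt K/6$. Then
$$\nu=A\lambda\le C\Lambda_0(D+\sqrt{nD})/N\le c\varepsilon .$$
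By properties 3 and 4,
$$\sum_{y:\,z_y<\sqrt K}e^{-Az_y}\le1+16e^{-A/5}+\sum_{k=5}^K2^ke^{-A\sqrt{k-1}}\le1.005.$$

If $D=\log(e|\mathcal Y|)$, take $w_y=e^{-Az_y}$. The remaining labels add at most $|\mathcal Y|e^{-A_0D}\le0.005$ to the sum. Each weight changes by a factor of at most $e^\nu$ between neighbors.

Otherwise take $w_y=e^{-Az_y}-e^{-A_0D}$. At most $2^K$ weights are nonzero at any dataset, and $w_y(X')\le e^\nu w_y(X)+e^{\nu-A_0D}$. Moreover $2^Ke^{\nu-A_0D}\le e^{-D}\le\delta$.

In both cases, $P_{X'}(E)\le e^\nu P_X(E)+\delta$ for all $E\subseteq\mathcal Y$. If $E$ contains $\bot$, apply this to the complement with $X$ and $X'$ exchanged. Since $P_X(E)\ge0.04$, we get
$$P_{X'}(E)\le P_X(E)+(e^\nu-1)+\delta\le\big(1+25(e^\nu-1)\big)P_X(E)+\delta .$$
This proves $(\varepsilon,\delta)$-DP. ∎

### A.4 Proof of Theorem 4

Let $\mathcal G$ be the set of graphs that occur in $\mathcal P(p,d,\kappa)$.

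**Lemma 3.** *Under the assumptions of Theorem 4, $ch\le\log|\mathcal G|\le Ch$.*

*Proof.* Listing neighbors gives $\log|\mathcal G|\le Cpd\log p$.

For a second upper bound, rescale $\Theta$ to have unit diagonal. Let $s$ be the sign vector of a draw from $\mathcal N(0,\Theta)$. Then $\mathbb Es_is_j=\frac2\pi\arcsin\Theta_{ij}$. This is zero on non-edges and at least $2\kappa/\pi$ in absolute value on edges. By Hoeffding's inequality, some list of $\lceil C\kappa^{-2}\log p\rceil$ sign vectors reproduces all these means within $\kappa/(2\pi)$. Such a list determines the graph, so $\log|\mathcal G|\le Cp\kappa^{-2}\log p$.

For the lower bound, put $d'=\min\{d,\lfloor1/(4\kappa^2)\rfloor\}\ge\frac18\min\{d,\kappa^{-2}\}$. By Fact 3, every graph of degree at most $d'$ has a signed adjacency matrix $S$ with $I-\kappa S\succ0$. So every such graph belongs to $\mathcal G$.

Consider unions of $d'$ perfect matchings between two sets of $q=\lfloor p/2\rfloor$ nodes. There are $(q!)^{d'}$ ordered choices, and each union arises from at most $(d')^{qd'}$ of them. Since $d'\le\sqrt p$, we get $\log|\mathcal G|\ge qd'\log(q/(ed'))\ge ch$. ∎

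**Lemma 4.** *Let $P_1,\dots,P_R$ be within total variation distance $t$ of $P_1$. Suppose that an $\varepsilon$-DP mechanism on $N$ records outputs $i$ with probability at least $2/3$ under $P_i$, for every $i$. Then $3t\varepsilon N\ge\log(R/3)$.*

*Proof.* Couple samples from $P_i$ and $P_1$ row by row. By Markov's inequality, they differ in at most $3tN$ rows with probability at least $2/3$. With probability at least $1/3$, this happens and the mechanism outputs $i$ on the first sample. By group privacy, the output $i$ has probability at least $e^{-3t\varepsilon N}/3$ under $P_1$. Sum over $i$. ∎

**Upper bounds.** By [15] and $\max\{d,\kappa^{-2}\}\le p$, we have $n_0\le Cd\kappa^{-2}\log p\le Ch$. Apply Theorem 3 with $n=n_0$ and $\mathcal Y=\mathcal G$, and use Lemma 3.

**Lower bounds.** Each private sample complexity is at least $n_0$. Lemma 4 with $t=1$ gives $N_\varepsilon\ge ch/\varepsilon$.

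For the other two bounds, fix any dataset $X$. Some $G\in\mathcal G$ is output on $X$ with probability at most $1/|\mathcal G|$. By accuracy, $G$ is output with probability at least $2/3$ on some other dataset. Pass between the two datasets one row at a time.

- Under $\mu$-GDP we obtain $\Phi(-\mu N)\le1/|\mathcal G|$, so $N\ge c\sqrt h/\mu$.
- Under $(\varepsilon,\delta)$-DP with $\varepsilon\le1$ we obtain $2/3\le e^N(1/|\mathcal G|+N\delta)$. Together with $N\ge1$, this gives $N\ge cD$. ∎

### A.5 Proof of Proposition 1

By the Varshamov–Gilbert bound, there is a code in $\{\pm1\}^k$ with at least $e^{k/8}$ words and minimum distance at least $k/4$. Put $a=40/\sqrt n\le1/2$. To each word $x$ associate
$$P_x=\mathcal N\big(0,\mathrm{diag}(1+ax_1,\dots,1+ax_k)\big).$$

The procedure compares each empirical variance with $1$ and returns the codeword nearest to the resulting signs. By Chebyshev's inequality, each sign is wrong with probability at most $2(1+a)^2/(na^2)<1/300$. By Markov's inequality, fewer than $k/8$ signs are wrong with probability at least $0.97$. A mechanism that reproduces the law of this procedure within $1/10$ therefore finds $x$ with probability at least $2/3$.

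Any two of the laws $P_x$ have Kullback–Leibler divergence at most $Ck/n$. Fano's inequality gives $N\ge cn$. By Pinsker's inequality, Lemma 4 applies with $t=\min\{1,C\sqrt{k/n}\}$. This gives $N\ge c\max\{k,\sqrt{nk}\}/\varepsilon$.

For the non-Gaussian statement, let $1\le i\le2^k$. Under $P_i$, let a record equal $i$ with probability $3/n$, and $0$ otherwise. Returning a nonzero record, when one exists, identifies $i$ from $n$ records with probability at least $1-e^{-3}>0.95$. Lemma 4 with $t=3/n$ gives $N\ge c\,nk/\varepsilon$. ∎
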